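# Adversarial Robustness from Uncurated Unlabeled Data: Arbitrary Classifiers, Norms and Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data collected from the web make classifiers more robust, although such data come from a shifted domain and may be mostly irrelevant. We determine what such a pool is worth for general classifier classes and attack norms, when each class of the data concentrates at a scale $\sigma$. Suppose that a fraction $\alpha$ of the pool lies within distance $\tau$ of each class and that the remainder is arbitrary. Given $n$ labels, $\tilde n$ unlabeled points and $e^p$ candidate classifiers, the minimax loss in robust radius is

$$\min\Big\{\sigma\sqrt{p/n},\ \ \tau+\sigma\sqrt{p/(\alpha\tilde n)}\Big\},$$

up to constant factors and an additive term of order $\sigma$ times the square root of a logarithm. The second term is attained with one label per class. The optimal coefficient of $\tau$ is 2, and neither $\alpha$ nor $\tau$ has to be known. For a class of VC dimension $V$, a pool of size $O(V/\alpha)$ suffices. We also treat Gaussian generative models with an unknown generator and no classifier class. At radius $\epsilon\sigma\sqrt d$ their robust sample complexity is $(\epsilon^2d)^{\Theta(1/\epsilon^2)}$, and an uncurated pool can replace all labels but one per class.

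## 1 Introduction

Learning a robust classifier can take many more examples than learning an accurate one (Schmidt et al., 2018). In a Gaussian model the additional examples need no labels (Carmon et al., 2019; Uesato et al., 2019). Deng, Zhang, Ghorbani and Zou (2021) showed that they need not come from the original domain either. In their experiments, images returned by a search engine improved the robustness of deep networks on CIFAR-10.

The theory in that paper covers much less than the experiment. Its classifier is linear in a known feature map, and its entire pool is a two-component mixture resembling the labeled domain. In practice the features are learned, and a scraped pool contains unrelated material in unknown amounts. We ask how much robustness such a pool can provide.

**Our contributions.** We assume that the labeled domain is a mixture of concentrated components, as it is in the model of Deng et al.

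- *An optimal rate for general classes.* Theorems 2–4 establish the formula in the abstract. Apart from the shift and the additive term, a relevant unlabeled point is worth a constant fraction of a labeled one. This holds even though the learner is not told which points are relevant.
- *No need to know the similarity.* One learner attains the rate for all $\alpha$ and $\tau$, and retains the supervised rate for every pool (Theorem 3). Theorem 2 allows any number of classes. Deng et al. list both points as directions for future work.
- *VC classes and unknown generators.* Theorem 5 covers every VC class. Theorems 1 and 6 remove the classifier class altogether. In the scaling where a known feature map gives a sample complexity of order $\sqrt d$, an unknown generator gives $\exp(\Theta(\sqrt d\log d))$. One label per class still suffices once the pool is large enough.

Our algorithm uses no pseudo-labels. It splits the pool into batches just large enough to contain one relevant point from each of two classes. It then rewards features that separate some pair in the batch unusually well. Not knowing which pair is relevant costs only $O(\log(1/\alpha))$ per batch in a potential function, and concentration absorbs this cost.

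**Related works.** Saberi et al. (2024) study out-of-domain data for linear classification of Gaussian mixtures. Sehwag et al. (2022) bound the transfer of robustness from a *labeled* proxy distribution by a Wasserstein distance. Attias, Hanneke and Mansour (2022) characterize the distribution-free label complexity when the unlabeled data are in-domain. Their lower bound shows that a constant number of labels is impossible in general without a distributional assumption. Wei et al. (2021) and Cai et al. (2021) use expansion, a relative of concentration, to propagate labels with nonlinear classifiers. They impose structure on the whole unlabeled distribution.

Combining a mostly untrusted sample with a few trusted points is the semi-verified model of Charikar, Steinhardt and Valiant (2017). The additive scale $\sigma\sqrt{\log(1/\alpha)}$ is familiar from list-decodable mean estimation (Diakonikolas, Kane and Stewart, 2018). The supervised scale $\sigma\sqrt{p/n}$ underlies the law of robustness of Bubeck and Sellke (2021); see von Berg et al. (2026) for discontinuous classifiers. Our update is related to Soft-Bayes (Orseau, Lattimore and Legg, 2017), and it uses a standard conversion of p-values to e-values (Vovk and Wang, 2021).

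Theorem 5 uses the recent linear sample bound for supervised robust learning (Montasser, 2026; Hanneke and Shaeiri, 2026), with an enumeration in the style of Hopkins et al. (2022). Bubeck, Price and Razenshteyn (2018) bound robust sample complexity by the parameter count of a generator. We use their covering idea, and their device of adding a coordinate that makes standard classification trivial. Bizeul and Klartag (2025) give entropy and regression bounds for scalar Lipschitz functions that parallel Theorems 1 and 6.

## 2 Set-up

Inputs lie in $\mathbb R^d$, equipped with an arbitrary norm $\|\cdot\|$. The labeled domain is a mixture of components $P_1,\dots,P_K$ with weights $\omega_1,\dots,\omega_K$. Component $j$ carries the label $y_j$, and at least two labels occur. We observe $n$ i.i.d. labeled examples. Independently, we observe a pool of $\tilde n$ i.i.d. unlabeled points from a distribution $Q$.

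**Definition 1 (Robust classification error).** For a classifier $g$ and a radius $r\ge0$,

$$\beta^r(g)=\mathbb P_{(x,y)}\big(\exists u:\ \|u-x\|\le r,\ g(u)\ne y\big).$$

A binary classifier *$r$-separates* $P_i$ from $P_j$ if it equals $+1$ on the radius-$r$ ball around $x\sim P_i$ with probability at least $1/2$, and equals $-1$ on the radius-$r$ ball around $x\sim P_j$ with probability at least $1/2$.

**Gaussian generative model.** Let $\mathcal G_\sigma$ be the set of laws of $\rho(z)$, where $z\sim N(0,I_s)$, $s\le d$, and $\rho:\mathbb R^s\to\mathbb R^d$ is $\sigma$-Lipschitz for the Euclidean norms. To make this set totally bounded, we also require the mean to have Euclidean norm at most $2^d\sigma$. Each component may have its own generator, which the learner does not know. Statements about $\mathcal G_\sigma$ use the Euclidean attack norm.

**Classifier class.** We describe classifiers by a family $\mathcal F$ of 1-Lipschitz scores, and write $Pf=\int f\,dP$. The benchmark radius is

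$$r^*=r^*(\mathcal F)=\tfrac12\min_{y_i\ne y_j}\ \max_{f\in\mathcal F}|P_if-P_jf|.$$

**Remark 1.** The classifiers themselves need no smoothness. Every nonconstant $h:\mathbb R^d\to\{\pm1\}$ has the score

$$s_h(x)=\operatorname{dist}(x,h^{-1}(-1))-\operatorname{dist}(x,h^{-1}(1)).$$

It is 1-Lipschitz, because a segment joining the two decision regions contains a point in the closure of both. For constant $h$ put $s_h=0$. Networks of any fixed architecture with $W$ weights of $B$ bits thus give $\log|\mathcal F|\le WB$.

**Notations and terminology.** We write $|\cdot|$ for the Euclidean norm and $W_1$ for the Wasserstein distance. For measures, $G\le Q$ means that $G(A)\le Q(A)$ for every measurable $A$. The letters $c,C$ denote positive universal constants. Throughout, $\delta\in(0,1/2)$, and the usual measurability conventions apply. Put

$$M_n=\sum_j\omega_j(1-\omega_j)^n\le K/n.$$

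This is the probability that the component of a test point has no labeled example. If the learner is instead given one example from each component, Theorems 2, 5 and 6 hold with $n=K$ and $M_n$ replaced by zero.

## 3 Theoretical Results

We first measure the cost of robustness when only labeled data are available. We then show that an uncurated pool can pay this cost, and prove that the resulting rate is optimal.

**Assumptions.** Let $\sigma>0$, $\tau\ge0$ and $\alpha\in(0,1]$.

1. *Concentration.* For all $j$, $f\in\mathcal F$ and $u\ge0$,
$$P_j\big(|f-P_jf|>u\big)\le2e^{-u^2/2\sigma^2}.$$
2. *Relevance.* For each $j$ there is a measure $G_j\le Q$ of total mass $\alpha$ such that, for all $f\in\mathcal F$ and $u\ge0$,
$$G_j\big(|f-P_jf|>\tau+u\big)\le2e^{-u^2/2\sigma^2}.$$

Nothing is assumed about the rest of $Q$. Members of $\mathcal G_\sigma$ satisfy Assumption 1 for all 1-Lipschitz functions. Proposition 1 gives simple conditions for Assumption 2.

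Since $2e^{-2}<1/2$, Assumption 1 for $s_h$ gives

$$h\ \ r\text{-separates }P_i\text{ from }P_j\quad\Longrightarrow\quad P_is_h\ge r-2\sigma\ \text{ and }\ P_js_h\le-r+2\sigma.\tag{1}$$

So competing with $r^*$ means competing, up to $2\sigma$, with the most robust classifiers in the class.

### 3.1 Supervised learning with an unknown generator

**Theorem 1 (Sample complexity gap).** *Let $C/\sqrt d\le\epsilon\le c$, $r=\epsilon\sigma\sqrt d$ and $n\le(\epsilon^2d)^{c/\epsilon^2}$. For every learner using $n$ labeled examples, there are two equally likely classes in $\mathcal G_\sigma$ such that:*

1. *the sign of one fixed coordinate classifies perfectly;*
2. *some classifier has robust accuracy at least $0.95$ on each class at radius $r$;*
3. *the learner has expected robust error at least $0.49$ already at radius $r/d$.*

Deng et al. work with $\sigma\asymp d^{1/4}$ and $r\asymp\sqrt d$. There the theorem requires $\exp(c\sqrt d\log d)$ examples. The gap also holds for $\ell_\infty$ attacks of constant size: Euclidean radius $r$ certifies $\ell_\infty$ radius $r/\sq{d}$, while the attack in part 3 has $\ell_\infty$ norm at most $r/d$.

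### 3.2 Learning from uncurated out-of-domain data

**Semi-supervised learning on an uncurated pool.** Let $\mathcal F$ be finite, with $\log|\mathcal F|\le p$.

*Semi-supervised learning algorithm:* given an integer $b$, put

$$T=\Big\lfloor\frac{\tilde n}{2b}\Big\rfloor,\qquad\lambda=\frac{8p}T+4\log b+9,\qquad L=\Big\lceil4e^\lambda\log\frac{3K^2}\delta\Big\rceil.\tag{2}$$

Split the pool into $T$ batches, each with two halves $A_t,B_t$ of size $b$. Let $\pi_1$ be uniform on $\mathcal F$.

1. In round $t$, define the rank of a score $f$ on a pair $(u,v)$ by
$$q_t(f;u,v)=\pi_t\{g:\ g(u)-g(v)\ge f(u)-f(v)\},$$
and update
$$\pi_{t+1}(f)\ \propto\ \pi_t(f)\cdot\frac1{b^2}\sum_{u\in A_t,\,v\in B_t}q_t(f;u,v)^{-1/2}.\tag{3}$$
2. Draw $f_1,\dots,f_L$ independently from $\frac1T\sum_{t\le T}\pi_t$, and set $\vartheta=(f_1,\dots,f_L)$.
3. Let $\hat g(x)$ be the label of a labeled example $x'$ minimizing $\|\vartheta(x)-\vartheta(x')\|_\infty$.

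**Theorem 2 (Robust accuracy).** *Suppose Assumptions 1 and 2 hold and $\tilde n\ge C\alpha^{-1}\log(K/\delta)$. With $b=\lceil3/\alpha\rceil$, we have $\mathbb E\,\beta^r(\hat g)\le\delta+M_n$ whenever*

$$0\le r\le r^*-2\tau-C\sigma\sqrt{\frac p{\alpha\tilde n}+\log\frac{Kn}{\alpha\delta}}.$$

The number of labels does not depend on $p$. The feature map $\vartheta$ is built without labels and without knowledge of $\sigma$, $\tau$ or $r^*$.

**Remark 2.** For linear classification of two classes with means $\mu_1,\mu_2$, take $\mathcal F=\{\langle v,\cdot\rangle\}$ with $v$ in a $1/2$-net of the Euclidean unit sphere. Then $p\le d\log5$ and $r^*\ge\frac7{16}|\mu_1-\mu_2|$. Suppose $\sigma\asymp d^{1/4}$, $|\mu_1-\mu_2|\asymp\sqrt d$, and $\tau$ is a small multiple of $\sqrt d$. A pool of size $O(\sqrt d/\alpha)$ then gives a constant $\ell_\infty$ radius, provided $\log(1/\alpha)=o(\sqrt d)$. This is the regime of Deng et al.'s main upper bound, now with arbitrary irrelevant data.

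**Remark 3.** Gaussian tails are inessential. If the right sides of both assumptions are replaced by a continuous, strictly decreasing function $\psi(u)$ with $\psi(0)\ge1$ and limit zero, the same proof gives every radius below

$$r^*-2\tau-2\psi^{-1}(\alpha e^{-\lambda})-2\psi^{-1}\Big(\frac\delta{3(n+1)L}\Big).$$

**Connections to statistical measures.** Assumption 2 follows from familiar notions of closeness.

**Proposition 1.** *Under Assumption 1, each of the following conditions, imposed for every $j$, implies Assumption 2.*

*(a) Some coupling of $x\sim P_j$ and $\tilde x\sim Q$ has $\mathbb P(\|x-\tilde x\|\le\tau)\ge\alpha$.*

*(b) There is a law $\tilde P_j$ with $\alpha_0\tilde P_j\le Q$ and $W_1(P_j,\tilde P_j)\le\tau_0$, where $\tau=(1+\eta)\tau_0$ and $\alpha=\alpha_0\eta/(1+\eta)$ for some $\eta>0$.*

*(c) The norm is Euclidean, the scores are linear, and $\alpha\tilde P_j\le Q$ for a $\sigma$-sub-Gaussian law $\tilde P_j$ whose mean is within $\tau$ of the mean of $P_j$.*

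**Irrelevant data need not hurt.** For brevity we state the next two theorems for two equally likely components.

**Theorem 3 (Unknown similarity).** *Suppose Assumption 1 holds, $n\ge C\log(1/\delta)$ and $\tilde n\ge2$. There is a learner, depending only on $\mathcal F,\sigma,\delta$, such that for every $(\alpha,\tau)$ satisfying Assumption 2 we have $\mathbb E\,\beta^r(\hat g)\le2\delta$ whenever*

$$0\le r\le r^*-\min\Big\{C\sigma\sqrt{\frac pn},\ \ 2\tau+C\sigma\sqrt{\frac p{\alpha\tilde n}}\Big\}-C\sigma\sqrt{\log\frac{n\tilde n}\delta}.$$

*The guarantee with the first term of the minimum holds for every $Q$.*

**The rate and the factor 2 are optimal.**

**Theorem 4 (Lower bounds).** *In each case below there are a dimension, a family $\mathcal F$ with $\log|\mathcal F|\le p$, and a collection of tasks in the $\ell_\infty$ norm with the following properties. Both assumptions hold for all 1-Lipschitz functions. One fixed classifier has zero standard error on every task. Every learner has expected robust error at least $0.49$ on some task at the positive radius $r^*-\gamma$.*

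*(a) $\tau=0$, $\alpha\le1/2$, $p\ge C(n+\alpha\tilde n)$, and*
$$\gamma=c\sigma\sqrt{p/(n+\alpha\tilde n)}.$$

*(b) $\tau>0$, $\alpha=1/2$, the learner knows $Q$ exactly, $\eta\in(0,1)$, $p\ge C_\eta n$, and*
$$\gamma=\min\big\{(2-\eta)\tau,\ c_\eta\sigma\sqrt{p/n}\big\}.$$

*Here $c_\eta,C_\eta>0$ depend only on $\eta$.*

Assumption 2 is preserved when $\alpha$ decreases or $\tau$ increases. So the larger of these two bounds matches Theorem 3, up to constants and its last term. When $p$ is too small for a case to apply, the corresponding loss is $O(\sigma)$ and is absorbed in that term.

**Arbitrary VC classes.** No discretization of the class is needed.

**Theorem 5.** *Suppose both assumptions hold for all 1-Lipschitz functions. Let $\mathcal H$ have VC dimension $V\ge1$. Suppose that any two components with different labels are $r_0$-separated, in some order, by a member of $\mathcal H$. If*

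$$\tilde n\ge CV\alpha^{-1}\log(K/\delta),$$

*then a learner given $r_0,\sigma,\tau,\alpha,K,\delta$ achieves $\mathbb E\,\beta^r(\hat g)\le\delta+M_n$ whenever*

$$0\le r\le r_0-2\tau-C\sigma\sqrt{\log\frac{Kn}{\alpha\delta}}.$$

**Unknown generator and no classifier class.** For Gaussian generative models we can compete with all classifiers.

**Theorem 6.** *Let all components belong to $\mathcal G_\sigma$, and let Assumption 2 hold for all 1-Lipschitz functions. Suppose that any two components with different labels are $r_0$-separated by some classifier. If $d^{-1/2}\le\epsilon\le1/2$ and*

$$\tilde n\ge\alpha^{-1}\Big[(2\epsilon^2d)^{C/\epsilon^2}+C\log(K/\delta)\Big],$$

*then a learner given $\epsilon,\sigma,\alpha,K,\delta$ achieves $\mathbb E\,\beta^r(\hat g)\le\delta+M_n$ whenever*

$$0\le r\le r_0-2\tau-\epsilon\sigma\sqrt d-C\sigma\sqrt{\log\frac{Kn}{\alpha\delta}}.$$

By Theorem 1, the exponent is optimal up to a constant factor for $C/\sqrt d\le\epsilon\le c$. This remains so even if the pool is in-domain and fully labeled.

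## 4 Further Discussions

Under concentration of measure, three resources play separate roles. Labels name the components. Relevant unlabeled points pay for the complexity of the classifier. The shift is paid for twice, once when a robust classifier is moved to the pool and once when the learned classifier is moved back.

Our results concern sample complexity only. The algorithm keeps a weight for every score, so it is not efficient for large classes, and we report no experiments. The guarantees are informative when the attainable radius exceeds the concentration scale. The factor 2 is optimal over all classes and norms, and particular models may allow a smaller one.

Two questions remain. One is whether the update (3) has an efficient counterpart for useful classes. The other is whether the rate $\sigma\sqrt{p/(\alpha\tilde n)}$ holds with the VC dimension in place of $p$, which would allow pools much smaller than those in Theorem 5.

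# Appendix

## A Omitted Proofs

### A.1 Notation

Symbols introduced inside a proof are local to it. For a bounded Euclidean set $\mathcal T$, put $w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle$ with $g$ standard Gaussian, and $\operatorname{rad}(\mathcal T)=\sup_{t\in\mathcal T}|t|$. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that a matrix $\Gamma$ with $s$ rows and i.i.d. standard Gaussian entries satisfies

$$\mathbb E\sup_{t\in\mathcal T}|\Gamma t|\le C\big(w(\mathcal T)+\sqrt s\operatorname{rad}(\mathcal T)\big).$$

We also use the Kirszbraun and McShane extension theorems, the Sudakov–Fernique comparison, and standard concentration inequalities.

### A.2 Proof of Theorem 1

For a unit vector $u\in\mathbb R^s$, let $\phi(u)=u^{\otimes k}$. Let $\Gamma$ be an $s\times s^k$ matrix with i.i.d. standard Gaussian entries.

**Lemma 1.** *There is a universal $C_0\ge1$ with the following property. Let $s\ge2$ and $1\le k\le s$, and fix a unit vector $u$. With probability at least $1-e^{-s/2}$, every unit vector $u'$ satisfies*

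$$|\Gamma(\phi(u')-\phi(u))|\le C_0\sqrt{ks}\ \angle(u,u').$$

*Proof.* For $\theta\in(0,\pi]$ and a unit vector $v\perp u$, put

$$\zeta_v(\theta)=\phi(u\cos\theta+v\sin\theta),\qquad\Psi(\theta,v)=\frac{\zeta_v(\theta)-\zeta_v(0)}\theta.$$

For unit vectors $a,a'$ we have $|\phi(a)-\phi(a')|^2=2(1-\langle a,a'\rangle^k)\le k|a-a'|^2$. Hence $|\Psi|\le\sqrt k$, and $\Psi$ is $\sqrt k$-Lipschitz in $v$.

Differentiating $\langle\zeta_v(\theta),\zeta_v(\theta')\rangle=\cos^k(\theta-\theta')$ gives $|\zeta_v''|^2=3k^2-2k$. Since $\Psi(\theta,v)=\int_0^1\zeta_v'(t\theta)\,dt$, the map $\Psi$ is $k$-Lipschitz in $\theta$.

Let $\mathcal T$ be the range of $\Psi$. Compare with the process $\sqrt{2k}\langle g,v\rangle+\sqrt2k\,g_0\theta$, where $g$ and $g_0$ are independent standard Gaussians. Sudakov–Fernique gives $w(\mathcal T)\le\sqrt{2ks}+2k\le4\sqrt{ks}$. By Chevet's inequality, $\mathbb E\sup_{t\in\mathcal T}|\Gamma t|\le C\sqrt{ks}$. The supremum is $\sqrt k$-Lipschitz in $\Gamma$, so Gaussian concentration finishes the proof. ∎

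By scaling, take $\sigma=\sqrt2$. Set

$$s=\lfloor(d-1)/2\rfloor,\qquad k=\lfloor s/(2\pi C_0r)^2\rfloor.$$

When $c$ is small and $C$ is large, $c_1/\epsilon^2\le k\le s/(\epsilon^2d)$ for a universal $c_1>0$. Define

$$F(z)=\frac{2r}{\sqrt s}\,\Gamma\phi(z/|z|),\qquad x=\Big(z,\ yF(z),\ \frac{yr}{2d}\Big),$$

where $z\sim N(0,I_s)$ and $y$ is uniform on $\{\pm1\}$. Pad $x$ with a zero if necessary. We first show that this model is hard on average over $\Gamma$, and then make $F$ Lipschitz.

*Hardness.* Let $\Pi$ be the orthogonal projection onto the span of the training features $\phi(z_i/|z_i|)$. Its rank is at most $n$, and the sample depends on $\Gamma$ only through $\Gamma\Pi$. At a test point write $F(z)=F_1+F_2$, where $F_1$ uses $\Gamma\Pi$ and $F_2$ uses $\Gamma(I-\Pi)$.

Given the sample and $z$, the vector $F_2$ is a centered Gaussian. Therefore the sample and the point $x^\circ=(z,yF_2,0)$ are jointly independent of $y$. The learner misclassifies $x^\circ$ with probability at least $1/2$.

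Let $\Sigma=\mathbb E\,\phi(u)\phi(u)^\top$, and let $u,u'$ be independent uniform unit vectors. Then

$$\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_{\rm HS}^2=\mathbb E\langle u,u'\rangle^{2k}\le\frac{(2k-1)!!}{s^k}\le(k/s)^k.$$

Hence $\mathbb E|F_1|^2=4r^2\,\mathbb E\operatorname{tr}(\Pi\Sigma)\le4r^2n(\epsilon^2d)^{-k/2}$. Taking $c\le c_1/4$, Markov's inequality gives

$$\mathbb P\Big(|F_1|>\frac r{2d}\Big)\le16d^2(\epsilon^2d)^{-k/4}=16\epsilon^{-4}(\epsilon^2d)^{2-k/4}\le10^{-3}.$$

The last inequality holds for small $c$, because $\epsilon^2d\ge2$ and $k\ge c_1/\epsilon^2$. Outside this event, $|x-x^\circ|\le r/d$. Let $\mathcal R(\Gamma)$ be the learner's expected robust error at radius $r/d$. We have shown that $\mathbb E\,\mathcal R(\Gamma)\ge0.499$.

*Lipschitz extension.* Call $z$ *regular* if $|z|\ge\sqrt s/2$, if $1.8r\le|F(z)|\le2.2r$, and if the conclusion of Lemma 1 holds at $z/|z|$. Let $e(\Gamma)$ be the Gaussian measure of the irregular points. Lemma 1 and chi-square concentration give $\mathbb E\,e(\Gamma)\le e^{-c_2d}$ for a universal $c_2>0$.

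Two regular points satisfy $\angle(z,z')\le\pi|z-z'|/\sqrt s$. Thus

$$|F(z)-F(z')|\le2\pi C_0r\sqrt{k/s}\,|z-z'|\le|z-z'|.$$

Extend $F$ from the regular points by Kirszbraun's theorem, and project the values onto the ball of radius $2.2r$. The resulting map $\bar F$ is 1-Lipschitz and equals $F$ at regular points. With $\bar F$ in place of $F$, both classes belong to $\mathcal G_\sigma$.

We have $\log n\le cd\log(\epsilon^2d)/(\epsilon^2d)$, so $(n+20)e^{-c_2d}\le10^{-3}$ when $C$ is large. Consequently some $\Gamma$ satisfies

$$\mathcal R(\Gamma)-(n+20)e(\Gamma)\ge0.498.$$

Fix it. Then $e(\Gamma)\le0.05$. Replacing $F$ by $\bar F$ changes the sample or the test point with probability at most $(n+1)e(\Gamma)$. This proves part 3.

Part 1 follows from the coordinate $yr/(2d)$. For part 2, the function $(z,v,t)\mapsto|v+\bar F(z)|/\sqrt2$ is 1-Lipschitz. It vanishes on the negative class and exceeds $2.5r$ at regular points of the positive class. Thresholding it at $1.25r$ gives the required classifier. ∎

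### A.3 Proof of Theorem 2

The first lemma shows that the learned features separate every pair of components with different labels.

**Lemma 2.** *Suppose Assumption 2 holds, $b\ge3/\alpha$ and $T\ge8\log(3K^2/\delta)$. Put*

$$a=\sigma\sqrt{2\lambda+2\log(2/\alpha)}.$$

*With probability at least $1-\delta/3$, for all $i,j$ with $y_i\ne y_j$ some $f\in\{f_1,\dots,f_L\}$ satisfies*

$$|P_if-P_jf|\ge2r^*-4\tau-4a.$$

*Proof.* Fix such a pair, ordered so that some $f^*\in\mathcal F$ has $P_if^*-P_jf^*\ge2r^*$. Put

$$\mathcal S=\{g\in\mathcal F:\ P_ig-P_jg\ge2r^*-4\tau-4a\},\qquad\theta=2r^*-2\tau-2a.$$

*Relevant pairs.* Because $G_i\le Q$, we may generate each point of $A_t$ by marking it with probability $\alpha$ and drawing marked points from $G_i/\alpha$. Unmarked points come from the normalized remainder of $Q$. Generate $B_t$ in the same way from $G_j$. The marks are used only in the analysis.

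Condition on the earlier batches and their marks, which determine $\pi_t$. Both halves of batch $t$ contain a marked point with probability at least $(1-e^{-3})^2>0.9$. Given this event, the first marked points $U\in A_t$ and $V\in B_t$ have laws $G_i/\alpha$ and $G_j/\alpha$. By the choice of $a$, every $g\in\mathcal F$ satisfies

$$\mathbb P\big(|g(U)-P_ig|>\tau+a\big)\le e^{-\lambda},\qquad\mathbb P\big(|g(V)-P_jg|>\tau+a\big)\le e^{-\lambda}.$$

In particular, with probability at least $1-2e^{-\lambda}$,

$$f^*(U)-f^*(V)\ge\theta.\tag{4}$$

Each $g\notin\mathcal S$ has $g(U)-g(V)\ge\theta$ with probability at most $2e^{-\lambda}$. By Markov's inequality, with probability at least $0.9$,

$$\pi_t\{g\notin\mathcal S:\ g(U)-g(V)\ge\theta\}\le20e^{-\lambda}.\tag{5}$$

Call round $t$ *typical* if both halves contain a marked point and (4) and (5) hold. Given the past, this has probability at least $0.9(0.9-2e^{-9})>3/4$. By the Azuma–Hoeffding inequality, at least $T/2$ rounds are typical, except with probability $e^{-T/8}$. In a typical round,

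$$q_t(f^*;U,V)\le\pi_t(\mathcal S)+20e^{-\lambda}.\tag{6}$$

*The potential.* For any pair $(u,v)$ and any $x\in[0,1]$, the definition of rank gives $\pi_t\{f:q_t(f;u,v)\le x\}\le x$. Hence

$$\mathbb E_{f\sim\pi_t}\,q_t(f;u,v)^{-1/2}\le\int_0^1x^{-1/2}\,dx=2.$$

So the normalizing constant in (3) is at most 2, whatever the batch contains. Every rank is at most 1, which gives $\pi_{t+1}(f^*)\ge\pi_t(f^*)/2$ in every round. In a typical round with $\pi_t(\mathcal S)<e^{-\lambda}$, keeping only the term $(U,V)$ in (3) and using (6) gives

$$\pi_{t+1}(f^*)\ge\frac{\pi_t(f^*)}2\cdot\frac{e^{\lambda/2}}{\sqrt{21}\,b^2}.$$

If there were at least $T/4$ such rounds, then by (2),

$$\log\pi_{T+1}(f^*)\ge-p-T\log2+\frac T4\Big(\frac{4p}T+\frac{9-\log21}2\Big)=\frac T8\big(9-\log21-8\log2\big)>0.$$

This is impossible. Therefore at least $T/4$ rounds have $\pi_t(\mathcal S)\ge e^{-\lambda}$, and the average of the $\pi_t$ gives $\mathcal S$ mass at least $e^{-\lambda}/4$.

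All $L$ draws then miss $\mathcal S$ with probability at most $\delta/(3K^2)$. Also $e^{-T/8}\le\delta/(3K^2)$. A union bound over at most $K^2/2$ pairs completes the proof. ∎

The second lemma converts separating features into a robust classifier. It allows several lists, as needed for Theorem 3.

**Lemma 3.** *Suppose Assumption 1 holds. Let $\Lambda_1,\dots,\Lambda_R$ be lists of scores of sizes $L_1,\dots,L_R$, independent of the $n$ labeled examples. Put*

$$a_k=\sigma\sqrt{2\log\frac{6R(n+1)L_k}\delta},\qquad D(x,x')=\max_k\ \max_{f\in\Lambda_k}\big(|f(x)-f(x')|-2a_k\big).$$

*Let $\hat g$ be the nearest-neighbor rule for $D$. Suppose that one list $\Lambda_k$ contains, for every pair with $y_i\ne y_j$, a score with $|P_if-P_jf|\ge2r_1$. Then, conditionally on the lists, $\mathbb E\,\beta^r(\hat g)\le\delta/3+M_n$ for $0\le r<r_1-2a_k$.*

*Proof.* By a union bound, the following holds with probability at least $1-\delta/3$. For each $l$, each $f\in\Lambda_l$ is within $a_l$ of its component mean at the test point $x$ and at all labeled points.

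Except with further probability $M_n$, some labeled point $x'$ comes from the component of $x$. Let $\|u-x\|\le r$. All scores are 1-Lipschitz, so $D(u,x')\le r$. Any labeled point $x''$ with a different label satisfies

$$D(u,x'')\ge2r_1-4a_k-r>r.$$

So every such $u$ is classified correctly. ∎

When $R=1$, the rule in Lemma 3 is step 3 of the algorithm. The hypothesis on $\tilde n$ gives $T\ge8\log(3K^2/\delta)$ and $T\ge\alpha\tilde n/16$. Lemmas 2 and 3 give expected error at most $\delta+M_n$ at every radius below $r^*-2\tau-2a-2a_1$. Finally, (2) gives

$$a+a_1\le C\sigma\sqrt{\frac p{\alpha\tilde n}+\log\frac{Kn}{\alpha\delta}}.$$

This proves Theorem 2. The tail bounds entered only through the choices of $a$ and $a_1$, which also proves Remark 3. ∎

### A.4 Proof of Proposition 1

For (a), put $G_j(A)=\mathbb P(\tilde x\in A,\ \|x-\tilde x\|\le\tau)$. Then $G_j\le Q$, and its mass is at least $\alpha$. Every 1-Lipschitz $f$ satisfies

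$$G_j\big(|f-P_jf|>\tau+u\big)\le P_j\big(|f-P_jf|>u\big).$$

Scale $G_j$ down to mass $\alpha$.

For (b), Markov's inequality shows that an optimal coupling of $P_j$ and $\tilde P_j$ has distance at most $\tau$ with probability at least $\eta/(1+\eta)$. Apply the same construction to this coupling and multiply the measure by $\alpha_0$.

For (c), take $G_j=\alpha\tilde P_j$. Each score has $|\tilde P_jf-P_jf|\le\tau$ and is $\sigma$-sub-Gaussian under $\tilde P_j$. ∎

### A.5 Proof of Theorem 3

Run steps 1 and 2 on the pool for every power of two $b\le\tilde n/2$. Run them once more with $b=6$ on the inputs of half of the labeled examples. These inputs satisfy Assumption 2 with $\alpha=1/2$ and $\tau=0$. Apply the rule of Lemma 3 to all $R\le\log_2\tilde n+2$ lists, using the other half of the labeled examples. The chance that this half misses the test component is at most $\delta$.

Lemma 2 for the last run gives the guarantee with $C\sigma\sqrt{p/n}$, for every $Q$. If $\alpha\tilde n\le n$, this is the smaller term of the minimum.

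Otherwise $\alpha\tilde n>n\ge C\log(1/\delta)$. One run then has $3/\alpha\le b<6/\alpha$ and $T\ge\alpha\tilde n/24$, so Lemma 2 applies to it. Since $b\le\tilde n$, this run satisfies

$$a+a_k\le C\sigma\sqrt{\frac p{\alpha\tilde n}+\log\frac{n\tilde n}\delta}.$$

Lemma 3 gives the guarantee with the second term. ∎

### A.6 Proof of Theorem 4

We construct a finite metric space. It embeds isometrically in $\ell_\infty$ by sending each point to its vector of distances to all points. The scores extend to the ambient space by McShane's theorem.

*The space.* Fix integers $k\ge4$, $N\ge1$, $m\ge1$ and reals $t_0>0$ and $0<\ell\le\sigma\sqrt m$. On $[k]\cup\{*\}$, let $e$ be the metric that puts distinct letters at distance 1 and puts $*$ at distance $1/2$ from every letter.

A *block* is a triple $(i,A,B)$ with $i\in[N]$ and $A,B\in[k]\cup\{*\}$. Two blocks are at distance $e(A,A')+e(B,B')$ if their indices agree, and at distance 2 otherwise. A point consists of $m$ blocks and a number $t\in\{-t_0,0,t_0\}$. The distance between two points is

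$$|t-t'|+\frac\ell m\sum_{j=1}^m(\text{distance between their }j\text{th blocks}).$$

*The tasks.* A task is indexed by a table $\theta:[m]\times[N]\to[k]$. Draw $I_j\in[N]$ and $Z_j\in[k]$ uniformly and independently for $j\le m$.

- A positive example has blocks $(I_j,\,Z_j,\,\theta(j,I_j))$ and $t=t_0$.
- A negative example has blocks $(I_j,\,\theta(j,I_j),\,Z_j)$ and $t=-t_0$.

The sign of $t$ classifies every task perfectly. Changing one block changes a 1-Lipschitz function by at most $2\ell/m$. McDiarmid's inequality therefore gives Assumption 1, since $\ell^2/m\le\sigma^2$.

Let $\mathcal F$ consist of the scores

$$f_\theta=t+\frac\ell m\sum_{j=1}^m\Big[e\big(A_j,\theta(j,i_j)\big)-e\big(B_j,\theta(j,i_j)\big)\Big].$$

Each bracket lies in $[-1,1]$ and is 1-Lipschitz in its block, so $f_\theta$ is 1-Lipschitz. Its means on the two classes of task $\theta$ are $\pm(t_0+\ell(1-1/k))$. Thus

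$$\log|\mathcal F|\le mN\log k,\qquad r^*\ge t_0+\ell(1-1/k).\tag{7}$$

*The attack.* Draw $\theta$ uniformly. Suppose that the learner sees examples of the task, at most $n'$ of them in expectation, and otherwise only data independent of $\theta$. Set

$$N=\lceil100kn'\rceil,\qquad m=\lfloor p/(N\log k)\rfloor.$$

Call block $j$ of a test point *exposed* if its index occurs in position $j$ of an observed example of the task. This has probability at most $n'/N\le1/(100k)$. By Markov's inequality, at most $m/k$ blocks are exposed with probability at least $0.99$.

The adversary sets $t=0$ and replaces both letters of every exposed block by $*$. Given the training data and the test indices, the letter pairs in the other blocks are independent and uniform on $[k]^2$, under either label. So the training data and the perturbed point are jointly independent of the test label. The learner errs at that point with probability at least $1/2$.

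With probability at least $0.99$, the perturbation has size at most $t_0+\ell/k$. By (7), some task therefore has expected robust error at least $0.49$ at radius

$$r^*-\ell(1-2/k)\ \ge\ t_0+\ell/k,\tag{8}$$

and hence at all larger radii.

*Part (a).* Let $Q=\alpha P_++\alpha P_-+(1-2\alpha)\delta_{x_0}$, where $P_\pm$ are the two classes and $x_0$ is a fixed point. Assumption 2 holds with $\tau=0$. Take $n'=n+2\alpha\tilde n$, $k=4$ and $\ell=\sigma\sqrt m$. The condition on $p$ gives $m\ge1$ and $m\ge cp/(n+\alpha\tilde n)$. Now apply (8).

*Part (b).* Take $n'=n$, $k=\lceil4/\eta\rceil$ and $\ell=\min\{2\tau,\sigma\sqrt m\}$. Let $Q$ be the equal mixture of two laws:

- blocks $(I_j,Z_j,*)$ with $t=t_0$;
- blocks $(I_j,*,Z_j)$ with $t=-t_0$.

This $Q$ does not depend on $\theta$. Each of the two laws arises from one class by moving every point a distance $\ell/2\le\tau$. So Assumption 2 holds with $\alpha=1/2$. The condition on $p$ gives $m\ge1$, and

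$$\ell(1-2/k)\ge\min\big\{(2-\eta)\tau,\ c_\eta\sigma\sqrt{p/n}\big\}.$$

Again apply (8). ∎

### A.7 Proof of Theorem 5

We use the following special case of the results of Montasser (2026) and Hanneke and Shaeiri (2026).

**Lemma 4.** *For every class $\mathcal H$ of VC dimension $V\ge1$ and every radius $t$, there is a learner using $m\le CV$ labeled examples with the following property. If some member of $\mathcal H$ has zero robust error at radius $t$, then with probability at least $1/2$ the output has robust error at most $1/4$ at that radius.*

Put

$$a_0=\sigma\sqrt{2\log(16/\alpha)},\qquad t=r_0-\tau-3a_0,\qquad J=\lceil\log_2(4K^2/\delta)\rceil.$$

We may assume $t>0$, since otherwise the theorem is vacuous.

Set aside $\tilde n_1=\lceil16mJ/\alpha\rceil$ pool points. Run the learner of Lemma 4 on every subsequence of length $m$, with every binary labeling, using independent random seeds if it is randomized. Let $\mathcal F$ consist of the scores $s_g$ of the outputs $g$. Then

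$$\log|\mathcal F|\le m\log(2e\tilde n_1/m)\le CV\log(2J/\alpha).\tag{9}$$

Fix $h\in\mathcal H$ that $r_0$-separates $P_i$ from $P_j$. By (1), $P_is_h\ge r_0-a_0$. Assumption 2 with $u=a_0$ then gives $G_i(s_h\le t)\le\alpha/8$. Likewise $G_j(s_h\ge-t)\le\alpha/8$.

Let $D_+$ be the normalized restriction of $G_i$ to $\{s_h>t\}$, and $D_-$ that of $G_j$ to $\{s_h<-t\}$. Let $D$ be their equal mixture, labeled $+1$ and $-1$ respectively. Then $h$ has zero robust error on $D$ at radius $t$. Moreover,

$$\frac\alpha2\cdot\frac{D_++D_-}2\le Q.$$

So each pool point may be regarded, with probability $\alpha/2$, as the input of an independent draw from $D$. By a Chernoff bound, at least $mJ$ of the reserved points are such draws, except with probability $e^{-mJ}$. They form $J$ independent samples of size $m$, each of which is enumerated with its correct labels. Except with further probability $2^{-J}$, one of the outputs $g$ has robust error at most $1/4$ on $D$.

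This $g$ has robust accuracy at least $1/2$ on $D_+$, so $G_i(s_g\ge t)\ge\alpha/4$. Assumption 2 gives $G_i(|s_g-P_is_g|>\tau+a_0)\le\alpha/8$. Hence $P_is_g\ge t-\tau-a_0$. Symmetrically, $P_js_g\le-t+\tau+a_0$.

A union bound over pairs shows that, with probability at least $1-\delta/2$,

$$r^*(\mathcal F)\ge r_0-2\tau-4a_0.$$

Condition on $\mathcal F$, and apply Theorem 2 with $\delta/2$ to the remaining pool points. There are at least $VJ/\alpha$ of them. By (9), the complexity term under the square root is at most $C\log(2/\alpha)$. The theorem follows. ∎

### A.8 Proof of Theorem 6

We first cover $\mathcal G_\sigma$ in $W_1$. By adding unused latent coordinates, take $s=d$. Expand a generator in the orthonormal Hermite basis, with coefficients $\hat\rho_\kappa\in\mathbb R^d$ indexed by multi-indices $\kappa$ of degree $|\kappa|$. Then

$$\sum_\kappa|\kappa|\,|\hat\rho_\kappa|^2=\mathbb E\|\nabla\rho\|_{\rm HS}^2\le\sigma^2d.$$

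Put $k=\lceil36/\epsilon^2\rceil$ and $\gamma=\epsilon\sigma\sqrt d/2$. Truncation at degree $k$ has $L^2$ error at most $\gamma/3$.

The remaining nonconstant coefficients lie in a Euclidean ball of radius $\sigma\sqrt d$ and dimension at most $d\binom{d+k}k$. The mean lies in a ball of radius $2^d\sigma$ in $\mathbb R^d$. Cover both balls at radius $\gamma/3$. The resulting polynomial generators define a finite set $\mathcal N$ of laws, and every member of $\mathcal G_\sigma$ is within $W_1$ distance $\gamma$ of one of them. Its size satisfies

$$\log|\mathcal N|\le d\binom{d+k}k\log\Big(1+\frac{12}\epsilon\Big)+d\log\Big(1+\frac{12\cdot2^d}\epsilon\Big)\le(2\epsilon^2d)^{C/\epsilon^2}.$$

Here we used $\epsilon^2d\ge1$, together with

$$\binom{d+k}k\le\big(e(1+d/k)\big)^k\le(2\epsilon^2d)^{2k},\qquad d\le(2\epsilon^2d)^{1/\epsilon^2}.$$

For $\nu,\nu'\in\mathcal N$, Kantorovich–Rubinstein duality gives a 1-Lipschitz function $f_{\nu\nu'}$ with $\nu f_{\nu\nu'}-\nu'f_{\nu\nu'}=W_1(\nu,\nu')$. Let $\mathcal F$ be the set of these functions, so that $\log|\mathcal F|\le2\log|\mathcal N|$.

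If $y_i\ne y_j$, then (1) gives $W_1(P_i,P_j)\ge2r_0-4\sigma$. Choose $\nu,\nu'\in\mathcal N$ within $\gamma$ of $P_i,P_j$ respectively. Then

$$P_if_{\nu\nu'}-P_jf_{\nu\nu'}\ge W_1(\nu,\nu')-2\gamma\ge2r_0-4\sigma-4\gamma.$$

Thus $r^*(\mathcal F)\ge r_0-2\sigma-\epsilon\sigma\sqrt d$. The hypothesis on $\tilde n$ ensures that $\log|\mathcal F|\le\alpha\tilde n$, and Theorem 2 completes the proof. ∎
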